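\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{An Elementary Proof of the Off-Grid Guarantee for Hierarchical Sparse Channel Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimation of a wideband massive MIMO channel from randomly selected antennas and subcarriers is revisited. Wunder et al.\ stated an error bound for hierarchical hard thresholding pursuit with off-grid delays and angles. Its deepest ingredient is the restricted isometry property of subsampled Fourier matrices. We give a short proof of the whole guarantee, this ingredient included, with the same training overhead and success probability. The isometry follows by telescoping soft-thresholded approximations and applying one scalar tail bound. Symmetrization, entropy integrals, concentration of suprema and level sets are not needed. Off-grid leakage is handled by one pointwise estimate for Fej\'er means. The printed statement requires a corrected exponent in its mismatch term: we show that the printed exponent is impossible and prove the bound with the optimal one.
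\end{abstract}

\section{Introduction}

A wideband massive MIMO channel has many coefficients but few propagation paths, so a small number of antennas and pilot subcarriers should suffice to estimate it. Wunder, Roth, Flinth, Barzegar, Haghighatshoar, Caire and Kutyniok \cite{W} quantify this for hierarchical hard thresholding pursuit (HiHTP). Their main result, \cite[Thm.~3]{W}, allows the delays and angles to lie off the sampling grid. It is derived from four results proved elsewhere: a convergence theorem for HiHTP \cite{HiHTP}, a theorem on Kronecker products \cite{Kron}, a sparse approximation lemma, and the restricted isometry property (RIP) of subsampled Fourier matrices \cite[Thm.~12.31]{FR}. A multiuser extension appears in \cite{W2}.

Most of the difficulty lies in the Fourier RIP, which goes back to \cite{CT,RV}. The version needed is that about $\epsilon^{-2}s\log^4 n$ random rows give distortion $\epsilon$ on $s$-sparse vectors, except with probability $n^{-\log^3 n}$. The proof in \cite{FR} uses symmetrization, Dudley's integral, covering estimates and a Talagrand-type inequality. Dirksen \cite{D} removes the last tool through moment bounds for generic chaining, but keeps symmetrization and the entropy integral.

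A second line of work, begun by Bourgain \cite{B} and Haviv and Regev \cite{HR}, splits the signal into amplitude level sets. The simpler analysis of \cite{HR} costs $\epsilon^{-4}$, and coming close to $\epsilon^{-2}$ takes a doubly indexed decomposition; see also the refinement \cite{BDJR}. Recently, Burstein, Iosevich and Krause \cite{BIK} encoded the level sets by entropic descent. Their theorem is stated with $\epsilon^{-5}$ and polynomially small failure probability. These works save logarithmic factors, which is not attempted here.

\textbf{Contributions}. We prove the guarantee of \cite{W}, with the corrections described in Sec.~\ref{sec:problem}, without invoking any of the four results. Two observations make the proof short.

First, after soft thresholding, successive approximations of a signal $f$ stay \emph{below} $|f|$. The increments of their squares are then bounded pointwise by a multiple of $|f|$. A self-normalized tail bound needs no other information about them, so one union bound gives the RIP with the required distortion and probability.

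Second, Fej\'er means approximate all steering vectors within one fixed pointwise envelope. This bounds the approximation error and its leakage into the measurements at the same time, uniformly over channels.

We have not found these two arguments in the literature. The other ideas are known. Maurey's empirical method and the factorization of a difference of squares are used as in \cite{RV}, and telescoping without symmetrization as in \cite{B,HR}. Lemma~\ref{lem:tail} is a variant of the inequalities of Bercu and Touati \cite{BT} and Delyon \cite{De}. The Kronecker step is that of \cite{Kron}, and Lemma~\ref{lem:step} condenses the argument of Foucart \cite{F}, adapted to HiHTP in \cite{HiHTP}. All of these are proved below.

Only two classical inequalities are quoted. By Hoeffding's inequality \cite{H}, the mean of $r$ independent $[-1,1]$-valued variables differs from its expectation by more than $\beta$ with probability at most $2e^{-r\beta^2/2}$. By Maclaurin's inequality \cite{HLP}, for $n$ non-negative numbers, the average of the products over all $m$-element index sets is at most the $m$-th power of the arithmetic mean.

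\textbf{Basic notations}. We write $[n]=\{0,\dots,n-1\}$ and $j^2=-1$. The norm $\norm{\cdot}$ is Euclidean (Frobenius), and $x_S$ is $x$ with the entries outside $S$ set to zero. Moduli, powers and inequalities of vectors are entrywise. The distance from $\xi\in\R$ to $\mathbb Z$ is $|\xi|_\circ$. The steering vector is $a_n(\theta)=(e^{-j2\pi\nu\theta})_{\nu\in[n]}$, and the DFT matrix $F_n$ has columns $a_n(l/n)$, $l\in[n]$.

\textbf{Organization of the paper:} Secs.~II and III fix the model and the claim. Sec.~IV treats sparse signals, and Sec.~V treats off-grid channels and states the main theorem. The longer proofs are in the appendices.

\section{Signal and Sampling Model}

Let there be $M\ge2$ antennas, $N\ge2$ subcarriers, $T$ slots and $L$ paths. Path $p$ has angle $\theta_p$, delay $\tau_p$ (in units of the symbol duration) and gains $\rho_p(t)\in\C$. The channel and its delay-angular representation $W(t)\in\C^{N\times M}$ are given by
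\[
H(t)=\sum_{p\in[L]}\rho_p(t)a_N(\tau_p)a_M(\theta_p)^H=F_NW(t)F_M^H .
\]
As in \cite[App.~B]{W}, all $N$ delay taps are kept.\footnote{With $D<N$ taps, $a_N(\tau_p)$ is representable only if $\tau_p$ is on the grid. The approximation in Lemma~\ref{lem:env} is then exact, and the proof applies unchanged.}

A \emph{sample} of size $m\le n$ consists of indices $\omega_1,\dots,\omega_m$ drawn uniformly from $[n]$, either with or without replacement. For $g\in\R^n$, put
\[
\mu(g)=\frac1n\sum_{\nu\in[n]}g_\nu,\qquad
\hat\mu(g)=\frac1m\sum_{i=1}^m g_{\omega_i}.
\]
Let $B$ consist of the sampled rows of $F_n/\sqrt m$. Then
\begin{equation}\label{eq:means}
\norm{x}^2=\mu(|F_nx|^2),\qquad \norm{Bx}^2=\hat\mu(|F_nx|^2).
\end{equation}
Samples of $O_\theta\le M$ antennas and $O_\tau\le N$ subcarriers define $B_\theta$ and $B_\tau$ in this way. With $\bar W=(W(t))_{t\in[T]}$, the base station observes
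\[
\bar X=\bar\Psi\bar W+\bar Z,\qquad (\bar\Psi V)(t):=B_\tau V(t)B_\theta^H,
\]
where $\bar Z$ is the normalized noise. After vectorization, $\bar\Psi$ is the Kronecker sensing matrix of \cite{W}.

\section{Problem Statement}\label{sec:problem}

Fix positive integers $K,K_\theta,K_\tau$ and set
\[
s_\theta=L(2K_\theta+1),\qquad s_\tau=K(2K_\tau+1).
\]

\begin{definition}[Hierarchical sparsity and HiRIP]
An array $V=(V(t))_{t\in[T]}$, or its support, is $(s,s',T)$-sparse if the union of the supports of the $V(t)$ meets at most $s$ columns, each in at most $s'$ entries. It is \emph{admissible} if it is $(s_\theta,s_\tau,T)$-sparse. The HiRIP constant $\delta_*$ is the least number such that
\[
\big|\norm{\bar\Psi V}^2-\norm V^2\big|\le\delta_*\norm V^2
\]
for all $(3s_\theta,3s_\tau,T)$-sparse $V$.
\end{definition}

Let $G(V)=V+\bar\Psi^H(\bar X-\bar\Psi V)$. HiHTP starts at $\hat W^{(0)}=0$ and repeats two steps:
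\begin{enumerate}
\item Choose an admissible set $\mathcal A=\mathcal A^{(i+1)}$ that maximizes $\norm{G(\hat W^{(i)})_{\mathcal A}}$.
\item Let $\hat W^{(i+1)}$ minimize $\norm{\bar X-\bar\Psi V}$ over all $V$ supported in $\mathcal A^{(i+1)}$.
\end{enumerate}

Write $\err_i=\norm{\bar W-\hat W^{(i)}}$. The task is to prove, under the hypotheses of \cite[Thm.~3]{W}, that
\begin{equation}\label{eq:goal}
\err_{i+1}\le\kappa^i\,\err_0+\frac{5.15}{1-\kappa}\norm{\bar Z}+C\eta,
\end{equation}
where $\kappa=(2\delta_*/(1-\delta_*^2))^{1/2}$, $C$ is universal, and
\[
\eta:=\big(K_\theta^{-1/2}+K_\tau^{-1/2}\big)\sum_{t\in[T]}\sum_{p\in[L]}|\rho_p(t)| .
\]

This differs from the printed statement in three places. Two are misprints. The complex gains need moduli, and the printed $\kappa^i\err_i$ is read as $\kappa^i\err_0$, in agreement with \cite[Thm.~1]{W} and the last step of \cite[App.~B]{W}. The other natural reading, $\kappa\,\err_i$, is proved as well. The third difference is that \cite{W} prints $K_\theta^{-1}+K_\tau^{-1}$, although its Lemma~1 supplies only square roots. In that form the claim is false (Proposition~\ref{prop:sharp}).

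\section{Isometry and Contraction for Sparse Signals}

\subsection{Subsampled Fourier Matrices}

Every probability estimate for the samples comes from the following bound. It involves no upper bound on $|g|$.

\begin{lemma}\label{lem:tail}
For fixed $g\in\R^n$ and $u>0$, with probability at least $1-2e^{-u}$,
\[
|(\hat\mu-\mu)(g)|\le\tfrac12(\hat\mu+\mu)(g^2)+u/m .
\]
\end{lemma}

\begin{proof}
For real $z$ we have $e^{z-z^2/2}\le Q(z):=1+z+z^2/2$. Indeed, $\log Q(z)-z+z^2/2$ vanishes at $0$, and its derivative $z(2+z+z^2)/(2Q(z))$ has the sign of $z$. By independence, or by Maclaurin's inequality for sampling without replacement,
\[
\E\, e^{m\hat\mu(g-g^2/2)}\le\mu(e^{g-g^2/2})^m\le e^{m\mu(g+g^2/2)} .
\]
Apply Markov's inequality, and repeat with $-g$.
\end{proof}

\begin{proposition}[Fourier RIP]\label{prop:rip}
Let $\ell=\lceil\log_2(4n)\rceil$, $s\ge1$, $0<\epsilon\le1$ and $2^{15}\epsilon^{-2}s\ell^4\le m\le n$. With probability at least $1-2\ell e^{-5\ell^4}$, every $s$-sparse $x\in\C^n$ satisfies
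\[
\big|\norm{Bx}^2-\norm x^2\big|\le\epsilon\norm x^2 .
\]
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:rip}.
\end{proof}

\subsection{One Step of HiHTP}

\begin{lemma}\label{lem:step}
Let $\delta_*\le1/8$ and $\bar X=\bar\Psi V+Z'$, with $V$ admissible. Then
\[
\norm{\hat W^{(i+1)}-V}\le2\delta_*\norm{\hat W^{(i)}-V}+3\norm{Z'} .
\]
\end{lemma}

\begin{proof}
Put $S=\supp V$ and $\mathcal A=\mathcal A^{(i+1)}$. The set $U=S\cup\mathcal A\cup\supp\hat W^{(i)}$ is $(3s_\theta,3s_\tau,T)$-sparse, so the $U\times U$ block of $\bar\Psi^H\bar\Psi$ has spectrum in $[1-\delta_*,1+\delta_*]$. For $r\in\{i,i+1\}$, the array
\[
R_r:=G(\hat W^{(r)})-V
\]
equals $(I-\bar\Psi^H\bar\Psi)(\hat W^{(r)}-V)+\bar\Psi^HZ'$. Hence
\begin{equation}\label{eq:grad}
\norm{(R_r)_U}\le\delta_*\norm{\hat W^{(r)}-V}+\sqrt{1+\delta_*}\,\norm{Z'} .
\end{equation}
By the choice of $\mathcal A$, the norm of $V+R_i$ on $S\setminus\mathcal A$ is at most its norm on $\mathcal A\setminus S$, where $V=0$. Thus
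\[
\norm{V_{S\setminus\mathcal A}}\le\norm{(R_i)_{S\setminus\mathcal A}}+\norm{(R_i)_{\mathcal A\setminus S}}\le\sqrt2\norm{(R_i)_U}.
\]
On $\mathcal A$, the normal equations give $\hat W^{(i+1)}-V=R_{i+1}$. Therefore
\[
\norm{\hat W^{(i+1)}-V}\le\norm{(R_{i+1})_U}+\sqrt2\norm{(R_i)_U}.
\]
Insert \eqref{eq:grad} and rearrange, using $\frac87\sqrt2<2$ and $\frac87(1+\sqrt2)\sqrt{9/8}<3$.
\end{proof}

\section{HiHTP Performance for Off-Grid Channels}

\subsection{Pointwise Sparse Approximation}

To apply Lemma~\ref{lem:step} to an approximation $V$ of $\bar W$, the leakage $\bar\Psi(\bar W-V)$ must be counted as noise. This term is left out in \cite[App.~B]{W}. The HiRIP does not apply to it, since $\bar W-V$ is not sparse. We control it by approximating each steering vector entry by entry.

For integers $1\le k\le n$, define $b,E_{n,k}\in\R^n$ by
\[
b_\nu=\min\Big\{1,\frac1{2k|\nu/n|_\circ}\Big\},\qquad E_{n,k}=\frac2{\sqrt k}+2b,
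\]
where $b_0=1$.

\begin{lemma}\label{lem:env}
(a) For every $\theta\in\R$ there is a $(2k-1)$-sparse vector $v=v_{n,k}(\theta)$, supported in $\{l:|l/n-\theta|_\circ<k/n\}$, with
\[
|F_nv|\le1,\qquad |a_n(\theta)-F_nv|\le E_{n,k}.
\]
(b) We have $\mu(E_{n,k}^2)\le81/k$. With probability at least $1-2e^{-m/k}$, also $\hat\mu(E_{n,k}^2)\le81/k$.
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:env}.
\end{proof}

The assumptions on the paths are those of \cite{W}.

\begin{condition}[Angular separation]\label{c:sep}
Distinct path angles satisfy $|\theta_p-\theta_{p'}|_\circ\ge2K_\theta/M$.
\end{condition}

\begin{condition}[Delays per angle]\label{c:del}
No angle occurs with more than $K$ different delays.
\end{condition}

\subsection{Error Bound and Training Overhead}

\begin{theorem}\label{thm:main}
There is a universal $C_0$ with the following property. Let $0<\delta<1/\sqrt3$ and
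\begin{align*}
O_\theta&\ge C_0\delta^{-2}L(2K_\theta+1)\log^4M,\\
O_\tau&\ge C_0\delta^{-2}K(2K_\tau+1)\log^4N .
\end{align*}
With probability greater than $1-M^{-\log^3M}-N^{-\log^3N}$, we have $\delta_*\le\delta/5$, and
\begin{align}
\err_{i+1}&\le2\delta_*\,\err_i+3\norm{\bar Z}+39\eta,\label{eq:one}\\
\err_{i+1}&\le(2\delta_*)^{i+1}\err_0+4\norm{\bar Z}+52\eta\label{eq:all}
\end{align}
hold simultaneously for all channels obeying Conditions \ref{c:sep} and~\ref{c:del}, all $\bar Z$ and all $i\ge0$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Since $\delta_*<1/8$, we have $2\delta_*\le\kappa<1$, so \eqref{eq:all} implies \eqref{eq:goal}. The exponents in $\eta$ cannot be improved.

\begin{proposition}\label{prop:sharp}
Let $L=K=T=1$, $\rho_0(0)=1$, $\theta_0=1/(2M)$ and $\tau_0=1/(2N)$, with $M>2s_\theta$ and $N>2s_\tau$. Every admissible $V$ satisfies
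\[
\norm{\bar W-V}\ge\frac1{2\pi}\max\big\{s_\theta^{-1/2},s_\tau^{-1/2}\big\}.
\]
\end{proposition}

\begin{proof}
Here $W(0)=u_Nu_M^H$, with the unit vectors $u_n=F_n^Ha_n(1/(2n))/n$. For $1\le l<n$, a geometric sum gives
\[
|(u_n)_l|=\frac1{n|\sin(\pi(l-1/2)/n)|}\ge\frac1{\pi l}.
\]
If $n>2s$, any set of at most $s$ indices misses at least $s$ of $1,\dots,2s$. So $u_n$ has norm at least $1/(2\pi\sqrt s)$ outside that set. Apply this to $u_M$ and the set of non-zero columns of $V$, and then to $u_N$ within each column.
\end{proof}

For this channel, take $K_\theta=K_\tau=k$, $\bar Z=0$, $\delta=1/4$, and $M,N$ large enough for the sampling conditions. The bound printed in \cite{W} would give $\limsup_i\err_i\le2C/k$. But all iterates are admissible, so $\err_i\ge1/(2\pi\sqrt{2k+1})$. This is a contradiction for large $k$.

\section{Conclusion}

The off-grid guarantee for HiHTP, with its optimal mismatch exponent, follows from one scalar tail bound and two pointwise approximations. Soft thresholding yields the Fourier RIP, and Fej\'er means control the leakage. The overhead scaling and success probability are those of \cite{W}, and a single draw of antennas and pilots serves all channels in the model.

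\appendices

\section{Proof of Proposition \ref{prop:rip}}\label{app:rip}

\emph{Approximation.} Scale the $s$-sparse vector $x$ so that $\norm x^2=1/(2s)$. Then $\sum_l(|\Re x_l|+|\Im x_l|)\le1$. Hence $f=F_nx$ is a convex combination of the $4n$ vectors $\pm a_n(l/n)$, $\pm ja_n(l/n)$, and $|f|\le1$.

Let $\mathcal N_k$ be the set of averages of $4^{k+1}\ell$ of these vectors, repetitions allowed. Since $4n<e^\ell$, we have $|\mathcal N_k|\le\exp(4^{k+1}\ell^2)$. Draw the terms of such an average independently, according to the convex weights of $f$. By Hoeffding's inequality, the probability that one of its $2n$ real coordinates differs from that of $f$ by more than $2^{-k}/\sqrt2$ is at most $4ne^{-\ell}<1$. So for $k=0,\dots,\ell$ there is $f_k\in\mathcal N_k$ with $|f-f_k|\le2^{-k}$.

\emph{Soft thresholding.} Put
\[
h_k=\max\{|f_k|-2^{-k},0\},\qquad d_k=h_k^2-h_{k-1}^2 .
\]
Then $h_0=0$ and $|f|-2^{1-k}\le h_k\le|f|$. Factoring the differences of squares gives
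\begin{gather}
|d_k|\le8\cdot2^{-k}|f|\qquad(1\le k\le\ell),\label{eq:inc}\\
0\le|f|^2-\sum_{k=1}^\ell d_k=|f|^2-h_\ell^2\le2^{2-\ell}\le\frac1m .\label{eq:rem}
\end{gather}

\emph{Union bound.} The pair $(f_k,f_{k-1})$ determines $d_k$. As $x$ varies, $d_k$ therefore ranges over a fixed set of at most $\exp(5\cdot4^k\ell^2)$ vectors, independent of the sample. Set
\[
w_k=\ell+2^{-k}\ell^2,\qquad\lambda=\epsilon/(256\ell^2).
\]
Apply Lemma~\ref{lem:tail} to every possible $g=\lambda4^kw_kd_k$, with
\[
u=5\cdot4^kw_k^2\ge5\cdot4^k\ell^2+5\ell^4 .
\]
The total failure probability over $k=1,\dots,\ell$ is at most $2\ell e^{-5\ell^4}$. Outside that event, \eqref{eq:inc} and \eqref{eq:means} give, for all $x$ and $k$,
\[
|(\hat\mu-\mu)(d_k)|\le w_k\Big(32\lambda\big(\norm{Bx}^2+\norm x^2\big)+\frac5{\lambda m}\Big).
\]
Sum over $k$, using $\sum_{k=1}^\ell w_k\le2\ell^2$ and \eqref{eq:rem}. For $\Delta=|\norm{Bx}^2-\norm x^2|$, this yields
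\[
\Delta\le\frac\epsilon4\big(\Delta+2\norm x^2\big)+\frac{2561\,\ell^4}{\epsilon m}.
\]
By the assumption on $m$, the last term is at most $\epsilon/(8s)=\epsilon\norm x^2/4$. Since $\epsilon\le1$, it follows that $\Delta\le\epsilon\norm x^2$.\hfill$\square$

\section{Proof of Lemma \ref{lem:env}}\label{app:env}

(a) Write $n\theta=l_0+\alpha$ with $l_0\in\mathbb Z$ and $|\alpha|\le1/2$. Let $\phi$ be the $1$-periodic function equal to $e^{-j2\pi\alpha\xi}$ for $\xi\in[0,1)$. Then
\[
(a_n(\theta))_\nu=e^{-j2\pi l_0\nu/n}\phi(\nu/n).
\]
Let $Y\in[-\frac12,\frac12]$ be a random variable whose density is the Fej\'er kernel
\[
\frac1k\Big|\sum_{l\in[k]}e^{j2\pi ly}\Big|^2\le\frac1{k\sin^2(\pi y)}\le\frac1{4ky^2}.
\]
Integrating this bound gives
\[
\E Y^2\le\frac1{4k},\qquad\Pr\big(|Y|\ge|\nu/n|_\circ\big)\le b_\nu .
\]
The convolution $q(\xi)=\E\,\phi(\xi-Y)$ satisfies $|q|\le1$ and is a trigonometric polynomial of degree at most $k-1$. Hence
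\[
(F_nv)_\nu:=e^{-j2\pi l_0\nu/n}q(\nu/n)
\]
defines a vector $v$ supported on $\{l_0+l \bmod n:|l|\le k-1\}$, as required.

If $|Y|<|\nu/n|_\circ$, then $\nu/n$ and $\nu/n-Y$ both lie in $(0,1)$, where $\phi$ is $\pi$-Lipschitz. Consequently,
\[
|(\phi-q)(\nu/n)|\le\pi\E|Y|+2b_\nu\le2/\sqrt k+2b_\nu .
\]

(b) Comparison with an integral gives
\[
\mu(b^2)\le\frac1n+2\int_0^\infty\min\{1,(2k\xi)^{-2}\}\,d\xi\le\frac3k .
\]
Apply Lemma~\ref{lem:tail} with $g=b^2$ and $u=m/k$. Since $g^2\le g$, it yields $\hat\mu(b^2)\le3\mu(b^2)+2/k\le11/k$. Both claims follow from the triangle inequality and $2+2\sqrt{11}<9$.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{The event.} Apply Proposition~\ref{prop:rip} with $\epsilon=\delta/15$, together with Lemma~\ref{lem:env}(b), to the parameters $(n,m,s,k)$ given by
\[
(M,O_\theta,3s_\theta,K_\theta)\quad\text{and}\quad(N,O_\tau,3s_\tau,K_\tau).
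\]
Since $\log n\le\ell\le6\log n$, the hypotheses hold for a large universal $C_0$, and $m/k\ge5\ell^4$. Each sample thus fails with probability at most
\[
(2\ell+2)e^{-5\ell^4}<e^{-\ell^4}\le n^{-\log^3n}.
\]
Assume that neither fails. The rest is deterministic.

\emph{HiRIP.} If $V$ is $(3s_\theta,3s_\tau,T)$-sparse, then the columns of $V(t)$ are $3s_\tau$-sparse and the rows of $B_\tau V(t)$ are $3s_\theta$-sparse. Applying the RIP to these columns and then to these rows gives
\[
(1-\epsilon)^2\norm V^2\le\norm{\bar\Psi V}^2\le(1+\epsilon)^2\norm V^2 .
\]
Hence $\delta_*\le3\epsilon=\delta/5<1/8$.

\emph{Approximation.} Given a channel, now define
\[
V(t)=\sum_{p\in[L]}\rho_p(t)\,v_{N,K_\tau}(\tau_p)\,v_{M,K_\theta}(\theta_p)^H .
\]
This array occupies at most $s_\theta$ columns. By Condition~\ref{c:sep}, each grid point $l/M$ is at distance less than $K_\theta/M$ from at most one distinct path angle. By Condition~\ref{c:del}, at most $K$ delays therefore contribute to any column. So $V$ is admissible.

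By Lemma~\ref{lem:env}(a), and because all factors have modulus at most one, the $(\nu,\nu')$ entry of $H(t)-F_NV(t)F_M^H$ has modulus at most
\[
\big((E_{N,K_\tau})_\nu+(E_{M,K_\theta})_{\nu'}\big)\sum_p|\rho_p(t)| .
\]
The root mean square of all entries of this matrix is $\norm{W(t)-V(t)}$. That of its sampled entries is $\norm{B_\tau(W(t)-V(t))B_\theta^H}$. Lemma~\ref{lem:env}(b) and the triangle inequality, summed over $t$, give
\[
\norm{\bar W-V}\le9\eta,\qquad\norm{\bar\Psi(\bar W-V)}\le9\eta .
\]

\emph{Iteration.} Lemma~\ref{lem:step} with $Z'=\bar Z+\bar\Psi(\bar W-V)$ yields
\[
\err_{i+1}\le9\eta+2\delta_*(\err_i+9\eta)+3(\norm{\bar Z}+9\eta).
\]
Since $2\delta_*\le1/4$, this implies \eqref{eq:one}. Iterating, with $\sum_{r\ge0}(2\delta_*)^r\le4/3$, gives \eqref{eq:all}.\hfill$\square$

\end{document}
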